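# Worst-Case Limits of Latin Hypercube Designs for Additive and Projection Pursuit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive and projection pursuit surrogates are attractive in computer experiments because they promise a one-dimensional rate of convergence. For additive Matérn processes of smoothness $\nu$, Chen and Tuo report an expected uniform error of order $n^{-\nu}\sqrt{\log n}$ under designs such as Latin hypercubes. We show that this rate cannot be upgraded to a worst-case guarantee for such designs. Consider sums of $M\ge3$ ridge functions with $\nu$-Hölder profiles and fixed, known, pairwise nonparallel directions, observed without noise on a random Latin hypercube or an independent uniform sample. With high probability, the smallest worst-case error of any predictor is

$$n^{-\nu}\exp\Big(\sqrt{2\nu\log(M-1)\log n}\Big),$$

up to powers of $\log n$. This holds on any fixed compact subset of the interior of the cube, and on the whole cube for additive models. Designs adapted to the directions achieve $n^{-\nu}$. For additive models in two or more variables, we also show that the best centered Latin hypercube has error of exact order $n^{-\nu}\log n$.

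## 1 Introduction

A deterministic simulator can often be run only a limited number of times, so its surrogate must exploit structure in the response. Common choices include additive Gaussian processes (Durrande et al., 2012), projection pursuit (Friedman and Stuetzle, 1981), and combinations of the two (Gilboa et al., 2013; Delbridge et al., 2020). Chen and Tuo (2020) combine them using more projections than input variables, a strategy they call dimension expansion. Their theoretical motivation is an expected uniform error of order $n^{-\nu}\sqrt{\log n}$ for additive Matérn processes, under designs with good projections such as Latin hypercubes.

That bound averages over a Gaussian process. A natural improvement would be a bound that holds, once the design is fixed, for every response of the given structure and smoothness. For isotropic smoothness classes, such bounds are available and random points lose at most a power of $\log n$ (Bauer et al., 2017; Krieg and Sonnleitner, 2020). Sonnleitner and Ullrich (2023) survey related results. For additive models with noisy data, the one-dimensional $L^2$ rate is classical (Stone, 1985). Uniform recovery from freely chosen points has been studied for single ridge functions (Mayer et al., 2015; Doerr and Mayer, 2019) and sparse additive models (Tyagi and Vybíral, 2018). To our knowledge, the worst-case uniform rate for noiseless additive or projection pursuit models on Latin hypercube or independent samples has not been determined.

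Here we determine it up to logarithmic factors, for fixed directions and, in the non-additive case, away from the boundary. With two components the loss is at most a power of $\log n$. With $M\ge3$ components it exceeds every such power, and we find the exact constant in its exponent. This constant depends on $M$ and not on the input dimension, so it measures a cost of dimension expansion. We also find the best rate attainable by a centered Latin hypercube for additive models. The lower bounds apply to all predictors, including projection pursuit Gaussian process regression with any tuning.

Section 2 sets up the problem. Section 3 treats random designs, and Section 4 treats the best Latin hypercube designs. Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2 Review on worst-case prediction

### 2.1 Models and designs

Let $\Omega=[0,1]^d$ with $d\ge2$. For $\nu>0$, put $m=\lceil\nu\rceil-1$ and

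$$\|g\|_{C^\nu}=\max_{0\le j\le m}\|g^{(j)}\|_\infty+\sup_{s\ne t}\frac{|g^{(m)}(s)-g^{(m)}(t)|}{|s-t|^{\nu-m}}.$$

Fix $M\ge2$ pairwise nonparallel unit vectors $w_1,\ldots,w_M$, and write $t_k(x)=w_k^Tx$. The projection pursuit class is

$$\mathcal F=\Big\{x\mapsto\sum_{k=1}^Mf_k(t_k(x)):\ \|f_k\|_{C^\nu}\le1\Big\}.$$

In the *additive case*, $M=d$ and the $w_k$ are the coordinate vectors.

For a design $X=\{x_1,\ldots,x_n\}\subset\Omega$ and a set $K\subset\Omega$, define

$$e(X,K)=\inf_{\hat f}\sup_{f\in\mathcal F}\sup_{x\in K}|f(x)-\hat f(x)|.$$

The predictor $\hat f$ may use the values of $f$ on $X$, the directions, and $\nu$. Since $\mathcal F$ is convex and symmetric,

$$e(X,K)=\sup\{|f(x)|:\ x\in K,\ f\in\mathcal F,\ f|_X=0\}.\tag{1}$$

Indeed, if $f|_X=0$, then $f$ and $-f$ give the same data. Conversely, the midpoint of the values at $x$ that are consistent with the data attains the bound.

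A *random Latin hypercube* (McKay et al., 1979) has coordinates $x_{ij}=z_{j,\pi_j(i)}$. Here $z_{ja}$ is uniform on $[(a-1)/n,a/n)$, each $\pi_j$ is a uniform permutation, and all are independent. A *centered Latin hypercube* is any design in which each coordinate takes each of the values $(a-1/2)/n$, $1\le a\le n$, once.

Throughout, $n$ is sufficiently large. Constants $c,C>0$ may depend on $d,M,\nu,K$ and the directions, but not on $n$.

### 2.2 Average-case and worst-case rates

Matérn sample paths of smoothness $\nu$ are Hölder of every order below $\nu$, so $C^\nu$ is the natural deterministic counterpart of the Matérn model. In the isotropic case, the optimal expected uniform error is of order $n^{-\nu/d}\sqrt{\log n}$ (Tuo and Wang, 2020). The worst-case error over a $C^\nu$ ball is of order $n^{-\nu/d}$ for quasi-uniform designs and $(\log n/n)^{\nu/d}$ for random points. The two criteria therefore agree up to logarithms. By analogy, one might expect the worst-case additive rate to be $n^{-\nu}$ up to logarithms.

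## 3 Random Latin hypercube designs

This section shows that the analogy fails. Define

$$R_n=\exp\Big(\sqrt{2\nu\log(M-1)\log n}\Big).$$

**Theorem 1.** *Let $X$ be a random Latin hypercube or an independent uniform sample of size $n$. Let $K$ be a fixed nonempty compact subset of the interior of $\Omega$. In the additive case, $K$ may be any fixed nonempty subset of $\Omega$. If $M\ge3$, then with probability at least $1-e^{-\sqrt{\log n}}$,*

$$(\log n)^{-C}\,n^{-\nu}R_n\ \le\ e(X,K)\ \le\ (\log n)^{C}\,n^{-\nu}R_n.$$

*If $M=2$, the upper bound holds with $R_n=1$.*

Several consequences follow from the theorem and its proof.

- The loss occurs at any single prescribed point, since $K$ may be a singleton.
- Additive models suffer the loss exactly when $d\ge3$. Under dimension expansion it appears already for $d=2$ and $M=3$.
- Choosing the best of $(\log n)^{O(1)}$ random Latin hypercubes, by any criterion, does not remove the loss. This follows from a union bound.
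- The loss is absent in $L^2$. In the additive case, inequality (8) below gives a worst-case $L^2(\Omega)$ error of order at most $(\log^2n/n)^\nu$.

We describe the mechanism informally. Put a bump of width $H$ and height $H^\nu$ into one profile. It is visible at about $nH$ design points. Hide it at each of them by subtracting bumps from the other $M-1$ profiles. The new bumps are lower by a factor $M-1$, so they can be narrower by a factor

$$\lambda=(M-1)^{1/\nu}.$$

They are visible at further points, and we repeat the operation. If $nH=\lambda^J$, the cascade reaches about $\lambda^{J^2/2}$ points before dying out. There is room for it as long as this number is below $n$. For $M\ge3$, the critical depth is

$$J_*=\sqrt{2\log n/\log\lambda},\qquad\text{for which}\quad\lambda^{J_*^2/2}=n,\quad(M-1)^{J_*}=R_n.\tag{2}$$

The closest earlier construction is the tree vector of Guruswami et al. (2021), who credit a related idea to Alon. They cancel residuals along a tree with geometrically decreasing weights to study kernels of sparse random matrices, and their bounds match up to constants in the exponent. Our cascade also shrinks its widths. To obtain the exact constant, we must continue it until it has $n^{1-o(1)}$ points, well after its branches begin to collide.

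The upper bound uses a backfitting identity (Buja et al., 1989) with increasing bandwidths. Its agreement with the lower bound parallels the agreement between tree growth and $L^2$ mixing in Lubetzky and Peres (2016).

## 4 The best Latin hypercube designs

A carefully constructed Latin hypercube avoids the factor $R_n$. However, separation of the coordinate values itself forces a logarithmic loss.

**Theorem 2.** *Consider the additive case with $d\ge2$.*

*(a) Fix $c_0>0$. If an $n$-point design satisfies $|x_{ik}-x_{jk}|\ge c_0/n$ for all $i\ne j$ and $k=1,2$, then $e(X,\Omega)\ge c\,n^{-\nu}\log n$, where $c$ also depends on $c_0$.*

*(b) There is an explicit centered Latin hypercube with $e(X,\Omega)\le Cn^{-\nu}\log n$.*

Part (a) covers all centered Latin hypercubes, including maximin ones, and also Halton designs. None of them attains $n^{-\nu}\sqrt{\log n}$ in the worst case. The proof uses paths that alternate between coordinates, a device going back to Diliberto and Straus (1951).

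For comparison, we record an elementary benchmark. It rests on the alternating sums familiar from ridge interpolation (Braess and Pinkus, 1993).

**Proposition 3.** *For $K$ as in Theorem 1, there is a design with at most $n$ points, depending on the directions, such that $e(X,K)\le Cn^{-\nu}$.*

This order is optimal when $K$ has interior points, because $t_1(K)$ then contains an interval of length $c/n$ that avoids $t_1(X)$. Table 1 collects the results.

**Table 1.** Order of $e(X,\Omega)$ in the additive case with $d\ge3$.

| Design | Worst-case uniform error |
|---|---|
| Best unrestricted design | $n^{-\nu}$ |
| Best centered Latin hypercube | $n^{-\nu}\log n$ |
| Random Latin hypercube or uniform sample, with high probability | $n^{-\nu}\exp\big(\sqrt{2\nu\log(d-1)\log n}+O(\log\log n)\big)$ |

## 5 Discussion

Good one-dimensional projections do not secure the one-dimensional rate in the worst case. Each observation mixes all the components, and the error depends on how stably the design separates them.

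The unfavorable function in our lower bounds depends on the realized design, as is usual for worst-case error bounds. The results therefore do not contradict bounds that average over a Gaussian process, or bounds for a function fixed before the design is drawn. They are also asymptotic with $d,M,\nu$ fixed, and do not rank designs at small sample sizes.

The upper bounds assume known directions, and the interior restriction in Theorem 1 cannot be dropped in general. If all entries of $w_1$ are positive, the corner $\{t_1\le cn^{-1/d}\}$ contains no design point with probability at least $1/2$. The error at the origin is then at least a multiple of $n^{-\nu/d}$. The exact logarithmic factors in Theorem 1, and the case where $M$ grows with $n$, remain open.

## Supplementary Materials

### S1 Lower bound in Theorem 1

Fix $x_0\in K$. Given at most $n/2$ other design points, $x_i$ has a conditional density bounded by $2^d$. For a Latin hypercube, this holds because its coordinates are conditionally independent and uniform on the unoccupied strata. Hence:

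**(D)** The conditional probability that $x_i$ lies in a given slab $\{|t_k-a|<H\}$ is at most $CH$. For two slabs with different directions and half-widths $H,H'$, the probability of lying in both is at most $CHH'$.

Set

$$J=\Big\lfloor J_*-\frac{7\log\log n}{\log\lambda}\Big\rfloor,\quad L=3J,\quad\ell=\lfloor J/8\rfloor,\quad\Lambda=(\log n)^J,\quad H_s=\frac{\lambda^{J-s}}n.$$

Then $\Lambda=n^{o(1)}$ and $1/n\le H_1\le\Lambda/n$. Since $(J_*^2-J^2)/2\ge(J_*-J)J$, every finite set $S$ of positive integers satisfies

$$\prod_{s\in S}nH_s\le\lambda^{J^2/2}\le n\Lambda^{-7}.\tag{3}$$

#### Chains

Write $t_k(i)=t_k(x_i)$ for $0\le i\le n$, and put $i_0=0$. A *chain* of length $s\ge1$ is a sequence of states $(k_1,i_1),\ldots,(k_s,i_s)$ with $1\le i_r\le n$, $k_1=1$, consecutive directions different, and

$$i_r\ne i_{r-1},\qquad|t_{k_r}(i_r)-t_{k_r}(i_{r-1})|<H_r\qquad(1\le r\le s).$$

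We need three definitions.

- A chain is *clean* if $|t_k(i_r)-t_k(i_q)|\ge2H_1$ whenever $0\le q<r\le s$ and $k\ne k_r$. A clean chain has distinct indices.
- A *target* is a pair $(k,\tau)$ with $\tau\in n^{-1}\mathbb Z$ and $|\tau|\le\sqrt d+2$. A chain *hits* it if $k_s\ne k$ and $|t_k(i_s)-\tau|<2H_1$.
- A *window* is a set of steps $(u,v]=\{u+1,\ldots,v\}$ with $0\le u<v\le s$ and $v-u\le\ell$. It is *ambiguous* for a chain if a different chain can be obtained by changing only steps $u+1,\ldots,v-1$.

**Lemma S1.** *With probability at least $1-2\Lambda^{-2}$, the following hold.*

*(i) Every chain is clean and has length less than $L$.*

*(ii) The chains hitting any one target together use at most $JL$ indices.*

*(iii) No chain has two disjoint ambiguous windows.*

*Proof.* We bound expected numbers of configurations of at most $J$ chains, each of length at most $L$ and with distinct indices. Expose the points chain by chain, in order of appearance. Call an index *new* if it has not been exposed before.

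By (D), summing over a new index at step $r$ contributes a factor at most $CnH_r$. Suppose that this point must also lie in a second slab, with a different direction, half-width at most $2H_1$, and an already determined center. We call this an *extra constraint*. It contributes a further factor $CH_1$. All other constraints may be discarded.

For each chain we must also specify its length, its directions, the positions and identities of previously exposed indices, and any extra constraint. Together with the constants from (D), these choices cost at most $(CJ^2)^L\le\Lambda^4$. By (3), a chain with an extra constraint therefore contributes at most

$$\Lambda^4\cdot n\Lambda^{-7}\cdot H_1\le\Lambda^{-2}.\tag{4}$$

*(i)* Consider a shortest unclean chain, of length $s\le L$. Its indices are distinct. Indeed, $i_s=i_q$ with $q<s-1$ would make its prefix unclean at step $s-1$ in direction $k_s$. Its last point has an extra constraint, so such a chain exists with probability at most $\Lambda^{-2}$. The expected number of chains of length $L$ with distinct indices is at most

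$$\Lambda^4\prod_{r=1}^{3J}nH_r\le\Lambda^4\lambda^{-3J^2/2}=n^{-3+o(1)}.$$

This handles (i). It remains to bound the probabilities that (i) holds and (ii) or (iii) fails.

*(ii)* If (ii) fails, we can successively select $J$ chains hitting one target, each containing an index absent from the earlier ones. In each chain, the last new index has an extra constraint. This comes from the next step, or from the target if there is no next step. There are $O(n)$ targets, so (4) bounds the probability by $Cn\Lambda^{-2J}\le n^{-1}$.

*(iii)* Let $(u,v]$ be ambiguous for $\gamma$. Let $\gamma'$ be a corresponding modified chain, and let $r$ be the first step at which they differ. We claim that $i'_r$ does not occur in $\gamma$.

Suppose that $i'_r=i_q$. Since $\gamma'$ has distinct indices, $q\ge r$. With $k=k'_r$, we have $|t_k(i_q)-t_k(i_{r-1})|<H_1$, so cleanliness of $\gamma$ forces $k=k_q$. If $q=r$, the two states coincide, which is impossible. If $q>r$, then $|t_k(i_{q-1})-t_k(i_{r-1})|<2H_1$ and $k\ne k_{q-1}$, contradicting cleanliness. This proves the claim.

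Thus $\gamma'$ makes a detour through between $1$ and $\ell$ indices outside $\gamma$ before first returning to an index of $\gamma$. The last point of the detour has an extra constraint. Given the points of $\gamma$, the detour contributes at most

$$n^{o(1)}(nH_1)^\ell H_1\le n^{o(1)}\lambda^{J^2/8}/n\le n^{-3/4+o(1)}.$$

Modifications in two disjoint windows can be made simultaneously, and the result is a chain. By (i), the two detours therefore have no common index. Since $\gamma$ contributes at most $n$, the probability is at most $n^{-1/2+o(1)}$. Adding the bounds proves the lemma. ∎

**Lemma S2.** *On the event of Lemma S1, at most $W=L(MJL)^{28}$ chains of a given length hit a given target.*

*Proof.* Take such a chain, of length $s$. Its ambiguous windows are pairwise intersecting intervals, so they share a step $r^*$. If there are none, put $r^*=s$. Record $r^*$ and the states at those steps in $[1,s]$ that equal $r^*-1$, $r^*$, $s$, or a multiple of $\ell$. At most 28 states are recorded. By (ii), there are at most $W$ possible records.

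Suppose that two such chains have the same record but differ at step $r$. Let $u<r<v$ be the adjacent recorded steps, counting $0$ as recorded. Substituting the intervening steps of the second chain into the first shows that $(u,v]$ is ambiguous for the first. But this window cannot contain $r^*$, because both $r^*-1$ and $r^*$ are recorded. Hence the record determines the chain. ∎

#### A function vanishing on the design

Work on the event of Lemma S1, so that there are finitely many chains. Fix a smooth function $\psi$ supported in $(-1,1)$, with $0\le\psi\le1$ and $\psi(0)=1$. Give a chain $\gamma$ of length $s$ the weight

$$\omega(\gamma)=\Big(\frac{-1}{M-1}\Big)^{s-1}\prod_{r=1}^s\psi\Big(\frac{t_{k_r}(i_r)-t_{k_r}(i_{r-1})}{H_r}\Big).$$

Define $g=\sum_kg_k\circ t_k$, where

$$g_k(t)=\mathbf 1_{\{k=1\}}\,\psi\Big(\frac{t-t_1(x_0)}{H_1}\Big)-\frac1{M-1}\sum_{s\ge1}\ \sum_{\substack{\gamma\text{ of length }s\\k_s\ne k}}\omega(\gamma)\,\psi\Big(\frac{t-t_k(i_s)}{H_{s+1}}\Big).$$

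Evaluate $g$ at a design point $x_i$. The initial bump gives the weight of the chain of length one ending at $i$, if there is one. The terms with $i_s\ne i$ give the weights of all longer chains ending at $i$, each once. The terms with $i_s=i$ give $-\omega(\gamma)$ for each chain ending at $i$, since there are $M-1$ choices of $k$. Therefore $g(x_i)=0$.

At $x_0$, cleanliness with $q=0$ makes every term except the initial bump vanish. Thus $g(x_0)=1$.

Fix $k$, $s$ and $t$. Every chain whose bump in $g_k$ covers $t$ hits the target $(k,\tau)$, where $\tau$ is a grid point nearest to $t$. By Lemma S2, the part of $g_k$ coming from chains of length $s$ has $j$th derivative bounded by $CW(M-1)^{-s}H_{s+1}^{-j}$, for $0\le j\le m+1$. Its $C^\nu$ norm is therefore at most

$$CW(M-1)^{-s}H_{s+1}^{-\nu}=CWH_1^{-\nu}.$$

Summing over $s<L$ gives $\|g_k\|_{C^\nu}\le CLWH_1^{-\nu}$. By (1) and (2),

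$$e(X,K)\ge\frac{H_1^\nu}{CLW}=\frac{n^{-\nu}(M-1)^{J-1}}{CLW}\ge(\log n)^{-C}n^{-\nu}R_n.$$

The failure probability is at most $2\Lambda^{-2}\le\frac12e^{-\sqrt{\log n}}$. ∎

### S2 Upper bound in Theorem 1

#### Step 1: Localization

It suffices to bound $e(X,P)$ for a convex body $P\subset\Omega$ with the following property. For each $k$, the sections $P\cap\{t_k=t\}$ have $(d-1)$-dimensional volume bounded below, uniformly over $t\in I_k=t_k(P)$.

In the additive case, take $P=\Omega$. Otherwise, cover $K$ by finitely many sets

$$P=\{x:\ \|x-y\|\le2r,\ |t_k(x-y)|\le r\text{ for all }k\}\subset\Omega.$$

These have the required property. If $|a|\le r$, the section through $y+aw_k$ contains a $(d-1)$-dimensional ball of radius $r(1-\max_{l\ne k}|w_k^Tw_l|)$.

Let $\mu$ be the uniform probability measure on $P$, and let $\mu_n=(n|P|)^{-1}\sum_{x_i\in P}\delta_{x_i}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu)$, and add a subscript $n$ for $L^2(\mu_n)$. A function $u_k$ on $I_k$ is identified with $u_k\circ t_k$. For a tuple $\mathbf u=(u_k)$, put

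$$\Sigma\mathbf u=\sum_ku_k,\qquad\|\mathbf u\|^2=\sum_k\|u_k\|^2,\qquad\|\mathbf u\|_\infty=\max_k\|u_k\|_\infty.$$

Under $\mu$, the density of $t_k$ is bounded above and below on $I_k$, and $(t_k,t_l)$ has a bounded density for $l\ne k$. Conditional expectation therefore has a bounded kernel, and

$$\|\mathbb E_\mu(u_l\mid t_k)\|_\infty\le C\|u_l\|\qquad(l\ne k).\tag{5}$$

In particular, $\Sigma^*\Sigma$ is the identity plus a compact operator, as in Breiman and Friedman (1985). So $\ker\Sigma$ is finite-dimensional, and

$$\|\Sigma\mathbf u\|\ge c\|\mathbf u\|\qquad\text{for }\mathbf u\perp\ker\Sigma.\tag{6}$$

For $l\ne k$, choose a vector $v_{kl}$ with $t_l(v_{kl})=0$ and $t_k(v_{kl})=1$. If $\Sigma\mathbf u=0$, applying $\prod_{l\ne k}\partial_{v_{kl}}$ in the sense of distributions gives $u_k^{(M-1)}=0$. Hence $\ker\Sigma$ consists of tuples of polynomials.

#### Step 2: Concentration

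Divide $I_k$ into $N$ equal cells, and let $V_{k,N}$ be the piecewise polynomials of degree at most $m$ on these cells. Let $N_0$ be the largest power of two not exceeding $n/\log^2n$. We compare empirical and population Gram matrices, following the approach of Cohen et al. (2013).

**Lemma S3.** *With probability at least $1-n^{-1}$, for every power of two $N\le N_0$ and all $\mathbf u,\mathbf v\in\bigoplus_kV_{k,N}$,*

$$|\langle\Sigma\mathbf u,\Sigma\mathbf v\rangle_n-\langle\Sigma\mathbf u,\Sigma\mathbf v\rangle|\le\delta_N\|\mathbf u\|\|\mathbf v\|,\qquad\delta_N=C\sqrt{N\log n/n}.$$

*Proof.* We use the inequality

$$\mathbb P(\|Y\|\ge t)\le2q\exp\{-t^2/(12\sigma^2+6\rho t)\}$$

for sums of symmetric $q\times q$ matrices of operator norm at most $\rho$. It holds in two settings.

- $Y=\sum_iY_i$, where the $Y_i$ are independent and centered, and $\sigma^2=\|\sum_i\mathbb EY_i^2\|$ (Tropp, 2012, Theorem 1.4).
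- $Y=\sum_iA_{i\pi(i)}$, where $\pi$ is a uniform permutation, the deterministic array satisfies $\sum_{i,a}A_{ia}=0$, and $\sigma^2=n^{-1}\|\sum_{i,a}A_{ia}^2\|$ (Mackey et al., 2014, Corollary 10.3).

Let $\phi(x)$ list cellwise orthonormal bases of all the $V_{k,N}$, and put $\Psi=|P|^{-1}\mathbf 1_P\,\phi\phi^T$. Then $0\preceq\Psi\preceq\rho I$ with $\rho=CN$, and $\|\int_\Omega\Psi\|\le M$. We must bound $\|n^{-1}\sum_i\Psi(x_i)-\int_\Omega\Psi\|$. For independent points, the first setting applies with $\sigma^2\le CNn$. It gives the bound $\delta_N$ with failure probability $O(n^{-2})$.

For a Latin hypercube, let $\Psi_j$ be $\Psi$ integrated over coordinates $j+1,\ldots,d$. Define

$$\Gamma_j=\frac1n\sum_i\Psi_j(x_{i1},\ldots,x_{ij}),\qquad B_{ia}=\Psi_j(x_{i1},\ldots,x_{i,j-1},z_{ja}),\qquad\Gamma'_j=\frac1{n^2}\sum_{i,a}B_{ia}.$$

Condition on the first $j-1$ coordinates of all points. The matrices $n^{-1}\sum_iB_{ia}$ are then independent over $a$, and $\Gamma'_j$ has mean $\Gamma_{j-1}$. The first setting applies to $n(\Gamma'_j-\Gamma_{j-1})$, with $\sigma^2\le\rho n\|\Gamma_{j-1}\|$.

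Now condition also on the $z_{ja}$. The second setting applies to $n(\Gamma_j-\Gamma'_j)$, with $A_{ia}=B_{ia}-\Gamma'_j$ and $\sigma^2\le\rho n\|\Gamma'_j\|$.

By induction on $j$, outside an event of probability $O(n^{-2})$, all $\Gamma_j$ and $\Gamma'_j$ have bounded norm and each of the $2d$ increments has norm at most $C\sqrt{N\log n/n}$. This bounds $\|\Gamma_d-\Gamma_0\|$. A union bound over $N$ completes the proof. ∎

The rest of the argument is deterministic on this event. Since $\delta_{N_0}\to0$, the empirical and population norms are uniformly equivalent on each $V_{k,N}$.

#### Step 3: A smoother with uniform norm close to one

Let $Q_{k,N}$ and $\hat Q_{k,N}$ be the orthogonal projections onto $V_{k,N}$ in $L^2(\mu)$ and $L^2(\mu_n)$. Both act cell by cell. On a cell, the supremum of a polynomial of degree at most $m$ is bounded by a constant times its root mean square. Together with norm equivalence, this shows that both projections are bounded in the uniform norm. By Taylor's theorem, both approximate a $C^\nu$ function $u$ on $I_k$ uniformly within $CN^{-\nu}\|u\|_{C^\nu}$.

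Let $T$ be a power of two with $\log n\le T<2\log n$. For a power of two $N\in[T,N_0]$, let $\Pi$ denote empirical averaging over each of the $N$ cells of $I_k$. Define

$$S_{k,N}=\Pi+(I-\Pi)\hat Q_{k,N/T}.$$

This operator maps values at the design points in $P$ to a function in $V_{k,N}$. It satisfies

$$\begin{aligned}
&\|S_{k,N}u\|_\infty\le(1+C/T)\max_{x_i\in P}|u(x_i)|,\\
&\|u-S_{k,N}u\|_\infty\le C(T/N)^\nu\|u\|_{C^\nu}\quad\text{for }u\text{ on }I_k,\\
&S_{k,N}=S_{k,N}\hat Q_{k,N},\qquad\|S_{k,N}u\|\le C\|u\|\quad\text{for }u\in V_{k,N}.
\end{aligned}\tag{7}$$

For the first line, $\Pi$ is an average, and Markov's inequality for polynomials bounds the oscillation of $\hat Q_{k,N/T}u$ on each fine cell by $(C/T)\max_{x_i\in P}|u(x_i)|$. The second line follows from $I-S_{k,N}=(I-\Pi)(I-\hat Q_{k,N/T})$. The third holds because $\Pi$ and $\hat Q_{k,N/T}$ are empirical orthogonal projections onto subspaces of $V_{k,N}$.

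#### Step 4: An initial $L^2$ bound

Let $f=\Sigma\mathbf f\in\mathcal F$ vanish on $X$. Subtract from $\mathbf f$ its projection onto $\ker\Sigma$. By Step 1, this leaves $f$ unchanged on $P$ and keeps $\|f_k\|_{C^\nu(I_k)}\le C$.

Put $\mathbf g_0=(Q_{k,N_0}f_k)_k$ and $\mathbf b_0=\mathbf f-\mathbf g_0$. Then $\|\mathbf b_0\|_\infty\le CN_0^{-\nu}$. Since $f$ vanishes on $X$, we also have $\|\Sigma\mathbf g_0\|_n\le CN_0^{-\nu}$. Applying (6) to $\mathbf f$ and then Lemma S3 gives

$$c\|\mathbf g_0\|\le\|\Sigma\mathbf g_0\|+CN_0^{-\nu}\le\delta_{N_0}^{1/2}\|\mathbf g_0\|+CN_0^{-\nu}.$$

Hence

$$\|\mathbf g_0\|+\|\mathbf b_0\|_\infty\le CN_0^{-\nu}.\tag{8}$$

#### Step 5: Iteration

In this step, let $J=\lceil J_*\rceil+1$ if $M\ge3$. If $M=2$, then $\lambda=1$ and we take $J=\lceil\log n\rceil$. For $j\le J$, let $N_j$ be the largest power of two not exceeding $N_0\lambda^{-j}$. All these numbers exceed $T$.

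We construct decompositions $\mathbf f=\mathbf g_j+\mathbf b_j$ with $\mathbf g_j\in\bigoplus_kV_{k,N_j}$. Write $\alpha_j=\|\mathbf g_j\|$ and $\beta_j=\|\mathbf b_j\|_\infty$. Given the $j$th decomposition, let $Q_k,\hat Q_k,S_k$ denote the operators at level $N_{j+1}$. For $l\ne k$, put

$$\xi_{kl}=\hat Q_kg_{j,l}-Q_kg_{j,l}.$$

For $u\in V_{k,N_{j+1}}$, we have $\langle\xi_{kl},u\rangle_n=\langle g_{j,l}-Q_kg_{j,l},u\rangle_n$, whereas $\langle g_{j,l}-Q_kg_{j,l},u\rangle=0$. Taking $u=\xi_{kl}$ and applying Lemma S3 at level $N_j$ gives

$$\|\xi_{kl}\|\le C\delta_{N_j}\alpha_j.$$

Moreover, $Q_kg_{j,l}=Q_k\mathbb E_\mu(g_{j,l}\mid t_k)$, so (5) gives $\|Q_kg_{j,l}\|_\infty\le C\alpha_j$.

Since $f$ vanishes on the design, $S_kf_k=-\sum_{l\ne k}S_kf_l$. Therefore $f_k=g_{j+1,k}+b_{j+1,k}$, where

$$g_{j+1,k}=-\sum_{l\ne k}S_k\xi_{kl},\qquad b_{j+1,k}=(f_k-S_kf_k)-\sum_{l\ne k}S_k\big(b_{j,l}+Q_kg_{j,l}\big).$$

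By (7) and $\delta_{N_j}\le C\lambda^{-j/2}/\sqrt{\log n}$,

$$\alpha_{j+1}\le e^{-1}\lambda^{-j/2}\alpha_j,\qquad\beta_{j+1}\le(M-1)(1+C/T)\beta_j+C\alpha_j+C(T/N_{j+1})^\nu.$$

The first recursion gives $\alpha_J\le e^{-J}\lambda^{-J(J-1)/4}\alpha_0\le n^{-1/2}\alpha_0$. Consequently,

$$\|\mathbf g_J\|_\infty\le C\sqrt{N_J}\,\alpha_J\le CN_0^{-\nu}.$$

For the second recursion, use (8), $\alpha_j\le\alpha_0$, $N_j^{-\nu}\le C(M-1)^jN_0^{-\nu}$, and $(1+C/T)^J\le C$. These give

$$\beta_J\le CJ\,T^\nu(M-1)^JN_0^{-\nu}.$$

Since $(M-1)^J\le CR_n$, we obtain

$$\sup_P|f|\le C(\log n)^{3\nu+1}n^{-\nu}R_n.$$

By (1), this proves the upper bound, with failure probability $O(n^{-1})$. Together with Section S1, it proves Theorem 1. ∎

### S3 Proof of Theorem 2

*(a)* Put $\eta=\min(\nu,1)$. For $k=1,2$, join two design points by an edge of length $r^\eta$ if their ranks in coordinate $k$ differ by $r$. Let $D(i)$ be the shortest-path distance from point $1$ to point $i$.

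Choose $\theta$ so that $4\sum_{r\ge1}e^{-\theta r^\eta}\le1/2$. Each point has at most four edges for each $r$. Summing over all walks from point $1$ therefore gives $\sum_ie^{-\theta D(i)}\le2$. So some index $j$ satisfies $D(j)\ge D_*:=\theta^{-1}\log(n/2)$.

For $k=1,2$, set $g_k(x_{ik})=\min\{D(i),D_*\}$. Interpolate between consecutive nodes by rescaling a fixed smooth monotone step function that is constant near its endpoints. Extend by constants beyond the extreme nodes.

Consecutive values differ by at most one, so separation gives $\|g_k^{(a)}\|_\infty\le Cn^a$ for $1\le a\le m+1$. Also $\|g_k\|_\infty\le D_*$. For $\nu>1$, these bounds imply $\|g_k\|_{C^\nu}\le Cn^\nu$. For $\nu\le1$, the same conclusion follows from

$$|g_k(s)-g_k(t)|\le C(n|s-t|)^\nu.$$

This inequality follows from the derivative bound when $|s-t|\le1/n$, and from the edge lengths otherwise.

For small $c$, the function $f=cn^{-\nu}(g_1\circ t_1-g_2\circ t_2)$ belongs to $\mathcal F$ and vanishes on $X$. At a point with first coordinate $x_{j1}$ and second coordinate $x_{12}$, it equals $cn^{-\nu}D_*$. Now apply (1).

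*(b)* Let $B=(m+2)^{d+2}$, $N=\lfloor n/B\rfloor$, and $u_b=\{(b-1)B+1/2\}/n$ for $1\le b\le N$. To each $u_b$ attach the $d+2$ stencils

$$\{u_b+a(m+2)^p/n:\ a=1,\ldots,m+1\},\qquad p=0,\ldots,d+1.$$

All these stencils are disjoint sets of centered Latin hypercube levels. For $\|g\|_{C^\nu}\le1$, the bound on a finite difference of order $m+1$ gives

$$g(u_b)=\sum_{a=1}^{m+1}(-1)^{a+1}\binom{m+1}{a}\,g\big(u_b+a(m+2)^p/n\big)+O(n^{-\nu}).\tag{9}$$

Define auxiliary points $y_b=(u_b,\ldots,u_b)$. For $b\ge2$ and $1\le k\le d$, let $y_{bk}$ be $y_b$ with its $k$th coordinate replaced by $u_{\lfloor b/2\rfloor}$. In any one coordinate, each $u_b$ occurs at most $d+2$ times among the auxiliary points. Assign different stencils to these occurrences.

Replace every auxiliary point by $m+1$ design points. In each coordinate, the $a$th of these uses the $a$th element of the assigned stencil. No level is used twice in a coordinate, so the unused levels can be matched in increasing order to complete a centered Latin hypercube.

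If $f\in\mathcal F$ vanishes on this design, then (9) gives $f=O(n^{-\nu})$ at every auxiliary point. Subtracting the values at $y_b$ and $y_{bk}$ yields

$$|f_k(u_b)-f_k(u_{\lfloor b/2\rfloor})|\le Cn^{-\nu}.$$

Iterating gives $|f_k(u_b)-f_k(u_1)|\le Cn^{-\nu}\log n$. Polynomial interpolation at the nearest $m+1$ nodes $u_b$ extends this bound to all of $[0,1]$. Finally, $\sum_kf_k(u_1)=f(y_1)=O(n^{-\nu})$, and (1) completes the proof. ∎

### S4 Proof of Proposition 3

Let $h$ be a sufficiently large constant multiple of $1/n$. In the additive case, use the points $jhw_k\in\Omega$ with integer $j\ge0$. If $f$ vanishes there, then $f_k(jh)=f_k(0)$ and $\sum_kf_k(0)=0$. Local polynomial interpolation gives $\sup_\Omega|f|\le Ch^\nu$.

Otherwise, cover $K$ by finitely many balls $B(y,r)$ with $B(y,2r)\subset\Omega$. For each ball and each $k$, take the vectors $v_{kl}$ from Section S2 and use the points

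$$y+jhw_k+h\sum_{l\in S}v_{kl},\qquad j\in\mathbb Z,\quad|j|\le r/h,\quad S\subset\{1,\ldots,M\}\setminus\{k\}.$$

Add a fixed finite subset of the ball that is unisolvent for polynomials of degree at most $M-2$. The design has $O(1/h)$ points.

Suppose that $f\in\mathcal F$ vanishes on this design. The alternating sum over $S$ removes every $f_l$ with $l\ne k$. It shows that the differences of order $M-1$ of $f_k$ vanish along the grid $t_k(y)+jh$. Thus $f_k$ agrees on this grid with a polynomial $q_k$ of degree at most $M-2$. Its coefficients are bounded because $|f_k|\le1$ on the grid.

Local interpolation gives $|f_k-q_k|\le Ch^\nu$ on $t_k(B(y,r))$. The polynomial $\sum_kq_k\circ t_k$ is then $O(h^\nu)$ on the unisolvent set, and hence on the ball. Therefore $\sup_K|f|\le Ch^\nu$, and (1) applies. ∎
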